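# Exactly balanced proposals

Claude

*Autonomous unpublished manuscript*

### Gaussian rigidity, repeated annealing, and a Langevin limit with logarithmic dependence on the dimension

**Abstract** An informed proposal multiplies a normal random walk kernel of variance $\sigma^2$ by a biasing function. Boisvert-Beaudry and Bédard suggested the annealed target $\pi^{\gamma/2}$ and asked whether some choice could make the accept/reject step unnecessary. We prove that, among positive densities on $\mathbb R^d$, the annealed proposal preserves only isotropic normal targets. For smooth non-normal i.i.d. targets with finite variance, every biasing function that sees the candidate only through $\pi$ has an acceptance rate tending to 0 as $d\uparrow\infty$ at fixed $\sigma$. Annealing repeatedly removes this obstruction and leads to a rejection-free chain, the same-marginal Schrödinger bridge. Our main theorem assumes only that the Hessian of $\log\pi$ is bounded by $L$. On test functions bounded by 1, it shows that $t$ steps of this chain match the Langevin diffusion in $L^2(\pi)$ within $C\{L\sigma^2\log(2dt)+1/t\}$, with $C$ universal. Under a Poincaré inequality, logarithmically many annealing rounds give warm-start mixing with logarithmic dependence on $d$. Order $\log d$ rounds are also necessary at these step sizes, for exponents in $[0,2]$. The bounds count iterations and rounds, not the cost of computing the proposal.

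**Keywords** Diffusion limit · Informed proposal distribution · Markov chain Monte Carlo · Reversibility · Schrödinger bridge

**Mathematics Subject Classification (2020)** 60J22 · 65C05 · 49Q22

## 1 Introduction

Posterior distributions with many dependent components are routinely explored by Markov chains, and the size of the steps that these chains can afford usually shrinks as a power of the dimension. For Metropolis–Hastings (MH) samplers, the cause is the accept/reject step. Given a target density $\pi$ on $\mathbb R^d$ and a state $x$, a candidate $y$ drawn from a density $q(x,\cdot)$ is retained with probability
$$\alpha(x,y)=\min\Big\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\Big\}.$$
Small violations of detailed balance accumulate over the components, and the proposal variance $\sigma^2$ must decrease to compensate.

On regular i.i.d. targets, $\sigma^2$ is of order $d^{-1}$ for the random walk sampler (Roberts et al., 1997). It is of order $d^{-1/3}$ for the Metropolis-adjusted Langevin algorithm (MALA) and its locally-balanced relatives (Roberts and Rosenthal, 1998; Vogrinc et al., 2023), and third derivatives allow $d^{-1/5}$ (Durmus et al., 2017). For well-conditioned log-concave targets and warm starts, the worst-case order for MALA is $d^{-1/2}$, up to logarithms (Chewi et al., 2021; Wu et al., 2022).

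Zanella (2020) builds informed proposals by reweighting a random walk kernel. The weight $\pi(y)^{1/2}$ achieves balance as $\sigma\downarrow0$, and the weight $\pi(y)$ does so as $\sigma\uparrow\infty$. Boisvert-Beaudry and Bédard (2022) interpolate between the two with $\pi(y)^{\gamma/2}$, $\gamma\in[1,2]$, and obtain their annealed MALA by a Taylor expansion. Behind this construction lies a question that they leave open: which weight removes, or nearly removes, the correction when $0<\sigma<\infty$?

We study this question for the informed proposals themselves, without Taylor expansion. In §2, we show that a power of $\pi$ succeeds only for normal targets. On smooth non-normal i.i.d. targets, no other function of $\pi$ comes close in high dimensions. In §3, we apply the annealing operation several times. The main result, Theorem 5, is a non-asymptotic Langevin approximation for the resulting samplers and for their rejection-free limit. It holds for every target with a bounded log-Hessian, without independence or convexity, at step sizes that decrease only logarithmically in $d$. Theorem 7 shows that the number of rounds used has the right order. Proofs are collected in the appendices.

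## 2 Balance at a positive step size

Let $q_\sigma(x,\cdot)$ be the $\mathcal N(x,\sigma^2I_d)$ density and write $Kg(x)=\int q_\sigma(x,y)g(y)\,dy$. A positive function $g$, with $Kg$ finite almost everywhere, defines the proposal
$$Q_g(x,dy)=\frac{g(y)\,q_\sigma(x,y)}{Kg(x)}\,dy. \tag{1}$$
This kernel is reversible with respect to $g\,Kg$. Its MH ratio is $w(y)/w(x)$, where $w=\pi/(g\,Kg)$.

Throughout, $\pi$ is positive almost everywhere and $l=\log\pi$. We write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and $\|\cdot\|_1$ for the total variation norm, normalized as the $L^1$ distance between densities. The expected acceptance rate $\mathbb E[\alpha(X,Y)]$ is computed with $X\sim\pi$. The letter $C$ denotes universal constants. Our smoothness assumption, when needed, is
$$l\in C^2(\mathbb R^d),\qquad -LI_d\preceq\nabla^2 l\preceq LI_d. \tag{S}$$

### 2.1 Exactly balanced proposals

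**Exact balance** We call $g$ exactly balanced for $\pi$ if $g\,Kg=\pi$ almost everywhere. We then write $P_*=Q_g$; every candidate from this kernel is accepted.

This equation is the Schrödinger system with equal marginals, which is solvable under mild conditions (Léonard, 2014). The kernel $P_*$ appears in manifold learning as the bistochastic normalization of a diffusion map (Marshall and Coifman, 2019; Wormell and Reich, 2021). It has also been used to sample from data (Gottwald et al., 2024). The next result relates it to annealing.

**Proposition 1** *There is at most one exactly balanced $g$. When it exists, $P_*$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$, and a stationary step satisfies $\mathbb E\|Y-X\|^2\le\sigma^2d$. If moreover $\pi$ is positive and $C^1$, with $\mathbb E_\pi\|\nabla l\|^2<\infty$, then*
$$\nabla\log g=\tfrac12\,\Gamma\,\nabla l,\qquad \Gamma=2(I+P_*)^{-1}, \tag{2}$$
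*where $\Gamma$ acts on each component.*

*Proof* See §A.1 of Appendix A.

Exact balance is therefore annealing with an operator in place of the exponent $\gamma$. The spectrum of $\Gamma$ lies in $[1,2]$, the interval chosen by Boisvert-Beaudry and Bédard (2022). Parts of the score that barely change in one step receive the local exponent 1. Parts that are forgotten in one step receive the global exponent 2.

### 2.2 What a single exponent can achieve

A number can replace $\Gamma$ only if the score is an eigenfunction of $P_*$. This requirement determines the target.

**Theorem 2** *Let $\pi$ be a density on $\mathbb R^d$ that is positive almost everywhere. Let $\sigma>0$ and $\gamma\in\mathbb R$ be such that (1) is defined for $g=\pi^{\gamma/2}$. The following are equivalent:*

*(i) $Q_g$ leaves $\pi$ invariant;*

*(ii) $Q_g$ is reversible with respect to $\pi$;*

*(iii) $1<\gamma<2$ and $\pi$ is a $\mathcal N(\mu,\tau^2I_d)$ density with $\tau^2=\sigma^2\gamma(2-\gamma)/\{4(\gamma-1)\}$.*

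*Proof* See §A.2 of Appendix A.

For a normal target, the perfect exponent thus increases from 1 to 2 as $\sigma/\tau$ goes from 0 to $\infty$. Samplers that are exact on normal targets are well known (see Titsias et al., 2025). The content of Theorem 2 is the converse, which needs no smoothness, symmetry or moment assumption.

In analytic terms, for $0<p<1$, every positive solution of $Kg=g^p$ in $L^{1+p}(\mathbb R^d)$ is Gaussian. This is the Euler–Lagrange equation of a problem whose maximizers are Gaussian by Lieb (1990), and the theorem covers all of its positive critical points. The proof tests the equation against translations and linear functions, in a spirit similar to Ivaki and Milman (2023).

### 2.3 General biasing functions

One might hope to do better with a general weight $\tilde g(\pi(y)/\pi(x))$, or by asking only for a positive acceptance rate. Consider the larger class $\mathcal G_d$ of all proposal densities of the form
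$$q(x,y)=G(x,\pi(y))\,q_\sigma(x,y),$$
with $G\ge0$ measurable. The dependence on $x$ is unrestricted, and $G$ may be designed with full knowledge of the target.

**Theorem 3** *Fix $\sigma>0$. Let $\pi(x)=\prod_{i=1}^df(x_i)$, where the density $f$ has finite variance and satisfies (S) on $\mathbb R$. Then*
$$\lim_{d\to\infty}\ \sup_{q\in\mathcal G_d}\mathbb E[\alpha(X,Y)]=\begin{cases}1&\text{if $f$ is normal,}\\0&\text{otherwise.}\end{cases}$$

*Proof* See §A.3 of Appendix A.

The obstruction is thus the information used by the weight. In high dimensions, the value $\pi(y)$ does not say enough about the candidate, however it is transformed.

## 3 Repeated annealing

The annealed weight can be read as a correction. The blind weight $g_0=1$ has the flat invariant density $g_0Kg_0=1$, and we multiply it by a power of the ratio between the desired and the actual invariant densities. Repeating this operation gives
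$$g_k\ \propto\ g_{k-1}\Big(\frac{\pi}{g_{k-1}\,Kg_{k-1}}\Big)^{\gamma_k/2},\qquad k\ge1. \tag{3}$$
The first round returns $g_1\propto\pi^{\gamma_1/2}$. Later rounds use the values of $\pi$ around the candidate, so Theorem 3 does not apply to them.

### 3.1 The acceptance rate

Until §3.3, we take $\gamma_k=1$ for all $k$. We let $P_n$ be the MH kernel with proposal $Q_{g_n}$, and we set
$$\delta_n=(L\sigma^2d\,2^{-n})^{1/2}.$$

With these exponents, (3) is the symmetric Sinkhorn update (Knight et al., 2014; Feydy et al., 2019). Its first round is the square-root normalization of Coifman and Lafon (2006), and the accuracy of a fixed number of rounds is studied in arXiv:2612.51171. We need the following auxiliary estimate. Like the convexity results of Feydy et al. (2019), it rests on the positive definiteness of $K$.

**Proposition 4** *Under (S), an exactly balanced function exists for every $\sigma>0$, and the kernel $P_n$ satisfies $\mathbb E[\alpha(X,Y)]\ge1-\sqrt2\,\delta_n$ for every $n\ge1$.*

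*Proof* See §B.1 of Appendix B.

### 3.2 Diffusion approximation and mixing

A high acceptance rate does not guarantee an efficient sampler. Each round adds a nonlinear, nonlocal term to the weight, and these terms could create barriers that the target does not have. We rule this out by comparing the chain with the Langevin diffusion
$$dZ_s=\tfrac12\nabla l(Z_s)\,ds+dB_s,\qquad S_sF(x)=\mathbb E[F(Z_s)\mid Z_0=x].$$

**Theorem 5** *Assume (S), and let $n\ge1$ and $\sigma>0$ satisfy $nL\sigma^2\le1$. Let $P$ be either $P_n$ or $P_*$, and let $t\ge1$ be an integer.*

*(a) For every measurable $F$ with $|F|\le1$,*
$$\|P^tF-S_{t\sigma^2}F\|_\pi\le C\Big\{nL\sigma^2+\frac1t+(t\delta_n)^{1/4}\Big\}.$$

*(b) Suppose also that $\pi$ satisfies the Poincaré inequality $\mathrm{Var}_\pi(u)\le C_P\,\mathbb E_\pi\|\nabla u\|^2$. For every initial distribution $\mu\le M\pi$,*
$$\|\mu P^t-\pi\|_1\le M\Big\{\Big(1+\frac{\sigma^2}{2C_P}\Big)^{-t/2}+C(t\delta_n)^{1/2}\Big\}.$$

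*Proof* See §B.2 of Appendix B.

The theorem exploits a difference of speeds. The imbalance $\delta_n$ decreases geometrically in $n$, while a cancellation in (3) makes the Hessian of $\log g_n$ grow only linearly. A logarithmic number of rounds therefore gives an almost perfect weight that is still smooth.

**Corollary 6** *Assume (S).*

*(a) For all $\sigma>0$, integers $t\ge1$ and $|F|\le1$,*
$$\|P_*^tF-S_{t\sigma^2}F\|_\pi\le C\Big\{L\sigma^2\log(2dt)+\frac1t\Big\}. \tag{4}$$
*The same bound holds for $P_n$ with $n=\lceil\log_2(2dt^{10})\rceil$.*

*(b) Under the Poincaré inequality, let $\kappa=\max(1,LC_P)$, $\mu\le M\pi$ and $0<\varepsilon<1$. Take $n=\lceil C\log(2d\kappa M/\varepsilon)\rceil$, with $C$ large enough, and $\sigma^2=1/(nL)$. Then both $P_n$ and $P_*$ satisfy $\|\mu P^t-\pi\|_1\le\varepsilon$ for all $t\ge6\kappa n\log(2M/\varepsilon)$.*

*Proof* See §B.2 of Appendix B.

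Consider any sequence of targets with a common $L$. By (4), the exactly balanced chain approaches the diffusion at each fixed positive time as soon as $\sigma_d^2\log d\to0$. The test function may depend on all the components, and the targets may be correlated or multimodal. Time also enters only through a logarithm, so the approximation remains valid for up to $\exp\{o(1/(L\sigma^2))\}$ iterations.

The closest earlier results concern a fixed target. Agarwal et al. (2025) prove that $(P_*-I)/\sigma^2$ converges to the Langevin generator on smooth, compactly supported functions. Wormell and Reich (2021) obtain spectral convergence on a torus, at a higher order in $\sigma$ but with constants that depend on the target and on the dimension.

Dimension-free Hessian bounds for Schrödinger potentials are available under convexity conditions (Chewi and Pooladian, 2023; Chiarini et al., 2024). We borrow from the first of these works the joint use of the Brascamp–Lieb and Cramér–Rao inequalities. To our knowledge, (4) is the first Langevin approximation of the bridge whose dependence on $d$ is logarithmic.

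### 3.3 The number of rounds

We now allow arbitrary exponents in (3), including exponents tuned to the target, and ask whether fewer rounds could suffice.

**Theorem 7** *There is a universal constant $A>1$ with the following property. For all $n\ge1$, $d\ge n+1$ and $L,\sigma>0$, there is a product target satisfying (S), strongly log-concave with condition number at most 3, such that for every $\gamma_1,\dots,\gamma_n\in[0,2]$ the MH sampler with proposal $Q_{g_n}$ has*
$$\mathbb E[\alpha(X,Y)]\le\exp\big\{-A^{-n}d\,\min(1,L\sigma^2)^2\big\}.$$

*Proof* See §B.3 of Appendix B.

For fixed $n$, a positive worst-case acceptance rate thus forces $L\sigma^2=\mathcal O(d^{-1/2})$, which is the order already attained by MALA. In particular, removing the Taylor expansion from the annealed MALA does not improve on this order. If $L\sigma^2$ is at least an inverse power of $\log d$, then $n$ must be at least of order $\log d$, in agreement with Proposition 4 and Corollary 6.

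## 4 Discussion

Local and global balance are the two ends of a family of exactly balanced proposals, in which the annealing exponent is an operator with spectrum in $[1,2]$. This operator can be replaced by a number only for isotropic normal targets. For targets with a bounded log-Hessian, order $\log d$ rounds of ordinary annealing suffice to approach exact balance, and are necessary in the worst case. The resulting chain follows the Langevin diffusion at step sizes that hardly depend on the dimension.

These results describe what a biasing function can achieve; they do not provide a cheap algorithm. For product targets, (3) involves only one-dimensional convolutions. In general, it involves nested $d$-dimensional integrals, and we claim no improvement in gradient complexity.

Weights that depend jointly on $x$ and $y$ offer other routes to reversibility. The proximal sampler (Lee et al., 2021; Chen et al., 2022) corresponds to $\pi(y)$ times a function of the midpoint, and already has dimension-free iteration bounds.

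Two questions remain open. We do not know whether the factor $\log d$ in (4) is necessary for $P_*$ itself. We also do not know whether an analogous bound holds for all log-concave targets without smoothness.

## References

Agarwal, M., Z. Harchaoui, G. Mulcahy, and S. Pal (2025). Langevin diffusion approximation to same marginal Schrödinger bridge. arXiv:2505.07647.

Bakry, D., I. Gentil, and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Boisvert-Beaudry, G. and M. Bédard (2022). MALA with annealed proposals: a generalization of locally and globally balanced proposal distributions. *Statistics and Computing 32*.

Chen, Y., S. Chewi, A. Salim, and A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Chewi, S., C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*.

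Chewi, S. and A.-A. Pooladian (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *Comptes Rendus Mathématique 361*.

Chiarini, A., G. Conforti, G. Greco, and L. Tamanini (2024). A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.

Coifman, R. R. and S. Lafon (2006). Diffusion maps. *Applied and Computational Harmonic Analysis 21*.

Durmus, A., G. O. Roberts, G. Vilmart, and K. C. Zygalakis (2017). Fast Langevin based algorithm for MCMC in high dimensions. *Annals of Applied Probability 27*.

Feydy, J., T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.

Gottwald, G. A., F. Li, Y. Marzouk, and S. Reich (2024). Stable generative modeling using Schrödinger bridges. Preprint.

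*Higher-order expansions and bias correction for entropic self-transport*. Preprint, arXiv:2612.51171.

Ivaki, M. N. and E. Milman (2023). Uniqueness of solutions to a class of isotropic curvature problems. *Advances in Mathematics 435*.

Knight, P. A., D. Ruiz, and B. Uçar (2014). A symmetry preserving algorithm for matrix scaling. *SIAM Journal on Matrix Analysis and Applications 35*.

Lee, Y. T., R. Shen, and K. Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems 34*.

Lieb, E. H. (1990). Gaussian kernels have only Gaussian maximizers. *Inventiones Mathematicae 102*.

Marshall, N. F. and R. R. Coifman (2019). Manifold learning with bi-stochastic kernels. *IMA Journal of Applied Mathematics 84*.

Roberts, G. O., A. Gelman, and W. R. Gilks (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability 7*.

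Roberts, G. O. and J. S. Rosenthal (1998). Optimal scaling of discrete approximations to Langevin diffusions. *Journal of the Royal Statistical Society: Series B 60*.

Titsias, M. K., A. Alexopoulos, S. Liu, and P. Dellaportas (2025). Gaussian invariant Markov chain Monte Carlo. arXiv:2506.21511.

Vogrinc, J., S. Livingstone, and G. Zanella (2023). Optimal design of the Barker proposal and other locally balanced Metropolis–Hastings algorithms. *Biometrika 110*.

Wormell, C. L. and S. Reich (2021). Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM Journal on Numerical Analysis 59*.

Wu, K., S. Schmidler, and Y. Chen (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *Journal of Machine Learning Research 23*.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association 115*.

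## A Appendix: Proofs of Section 2

Write $\langle u,v\rangle_K=\int u\,Kv$. If $K'$ denotes Gaussian convolution with variance $\sigma^2/2$, then $\langle u,v\rangle_K=\int(K'u)(K'v)$. The form is therefore positive semidefinite, and for $u,v\ge0$,
$$\langle u,v\rangle_K^2\le\langle u,u\rangle_K\langle v,v\rangle_K. \tag{A.1}$$

Up to a Gaussian factor, $Kg$ is a Laplace transform, whose domain is convex. If it is finite almost everywhere, it is thus finite and smooth everywhere. With $\psi=\log Kg$ and $Y\sim Q_g(x,\cdot)$, differentiation gives
$$\sigma^2\nabla\psi(x)=\mathbb E[Y]-x,\qquad \sigma^4\nabla^2\psi(x)=\mathrm{Cov}(Y)-\sigma^2I_d. \tag{A.2}$$

### A.1 The annealing operator

*Proof of Proposition 1.* Suppose that $g$ and $\tilde g$ are exactly balanced, and let $v=\tilde g/g$. By (A.1),
$$\int\pi\,(v+1/v)=2\langle g,\tilde g\rangle_K\le2,$$
so $v=1$ almost everywhere.

A stationary step $(X,Y)$ has the symmetric density $g(x)q_\sigma(x,y)g(y)$. Hence $P_*$ is a self-adjoint contraction. It is positive because $\mathbb E[u(X)u(Y)]=\langle ug,ug\rangle_K\ge0$.

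Completing the square, and using (A.1) with translation invariance, we find for every $\theta\in\mathbb R^d$
$$\mathbb E\,e^{\theta^\top(Y-X)}=e^{\sigma^2\|\theta\|^2/2}\langle g,g(\cdot+\sigma^2\theta)\rangle_K\le e^{\sigma^2\|\theta\|^2/2}.$$
Expanding at $\theta=0$ gives $\mathbb E\|Y-X\|^2\le\sigma^2d$. By (A.2), it follows that $\nabla\psi\in L^2(\pi)$.

Under the additional assumptions, $\varphi=\log g=l-\psi$ is $C^1$ and $\nabla\varphi\in L^2(\pi)$. For almost every $x$, the function $y\mapsto g(y)q_\sigma(x,y)$ and its gradient are then integrable, so this gradient integrates to 0. By (A.2), this reads $P_*\nabla\varphi=\nabla\psi$. Adding $\nabla\varphi$ to both sides yields $(I+P_*)\nabla\varphi=\nabla l$, which is (2). □

### A.2 Rigidity of the annealed proposal

*Proof of Theorem 2.* Let $\omega=\gamma/2$. Under (iii), we have $\tau^2/\omega+\sigma^2=\tau^2/(1-\omega)$. Thus $K\pi^\omega\propto\pi^{1-\omega}$, and (ii) holds. Clearly (ii) implies (i).

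Assume (i), and let $w=\pi/(gKg)$. Invariance reads $\pi=g\,K(wg)$, that is, $Q_gw=w$. For the bounded, strictly concave function $j(w)=w/(1+w)$, Jensen's inequality gives $Q_gj(w)\le j(w)$. Both sides have the same $\pi$-integral, so equality holds almost everywhere. Since $Q_g(x,\cdot)$ is equivalent to Lebesgue measure, $w$ is constant. After rescaling, $g$ is therefore exactly balanced.

We have obtained $K\pi^\omega\propto\pi^{1-\omega}$. This excludes $\omega=0$ and $\omega=1$, since neither $\pi$ nor $K\pi$ can be constant. It also shows that $\pi$ has a smooth positive version, whose score $s=\nabla l=\nabla\psi/(1-\omega)$ belongs to $L^2(\pi)$ by §A.1. Equations (2) and (A.2) now give
$$P_*s=p\,s\quad\text{with }p=\frac{1-\omega}{\omega},\qquad \mathbb E[Y-X\mid X]=\sigma^2(1-\omega)s(X). \tag{A.3}$$

We next observe that a real function $T$ is constant almost everywhere whenever $\Delta=T(Y)-T(X)$ is integrable and $\mathbb E[\Delta\mid X]=0$. Indeed, by exchangeability,
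$$\mathbb E\big[\Delta\{\arctan T(Y)-\arctan T(X)\}\big]=-2\,\mathbb E[\Delta\arctan T(X)]=0.$$
The integrand on the left is positive unless $\Delta=0$, and $(X,Y)$ has a positive density. This proves the observation.

The score is not constant, because $\pi$ is integrable. Hence $p\in[0,1]$ by Proposition 1, and $p\neq1$ by the observation. As $\omega\ne1$, we obtain $1/2<\omega<1$.

Finally, let $\tau^2=\sigma^2(1-\omega)/(1-p)$, which is the value in (iii). By (A.3), each component of $T(x)=x+\tau^2s(x)$ satisfies the hypothesis of the observation. Thus $s(x)=-(x-\mu)/\tau^2$ for some $\mu\in\mathbb R^d$, which proves (iii). □

### A.3 The zero-one law

*Proof of Theorem 3.* The map $\gamma\mapsto\gamma(2-\gamma)/\{4(\gamma-1)\}$ sends $(1,2)$ onto $(0,\infty)$, so the normal case follows from Theorem 2.

Suppose that $f$ is not normal, and let $\ell=\log f$. By (S), $|\ell|$ grows at most quadratically. Integrating the bound $\ell(y)\ge\ell(x)+\ell'(x)(y-x)-L(y-x)^2/2$ after exponentiation shows that $f$ is bounded. In particular, $\bar\ell=\int f\ell$ is finite. Below, the constants $c_1,c_2,c_3$ depend only on $f$ and $\sigma$.

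*Step 1: a reference proposal.* Let $Q^\omega$ be the one-dimensional proposal (1) with $g=f^\omega$. For each $x$, the map $\omega\mapsto Q^\omega\ell(x)$ is continuous and increases from $K\ell(x)$ to $\sup\ell$ on $[0,\infty)$. We have $\int fK\ell<\bar\ell$, because $\int f(x)\{\ell(x+z)-\ell(x)\}dx<0$ for $z\ne0$. By dominated convergence, some $\omega>0$ satisfies $\int f\,Q^\omega\ell=\bar\ell$. Write $Q=Q^\omega$.

By Theorem 2, $Q$ does not preserve $f$. There are thus a Borel set $E$ and $\varepsilon>0$ such that, with $p_E=\int_Ef$,
$$\int f(x)Q(x,E)\,dx=p_E-4\varepsilon.$$
Let $\nu_x=\bigotimes_iQ(x_i,\cdot)$ and $\Sigma(y)=\sum_i\{\ell(y_i)-\bar\ell\}$. Every proposal in $\mathcal G_d$ can be written as $H(x,\Sigma(y))\,\nu_x(dy)$ for some $H\ge0$.

*Step 2: one-dimensional density bounds.* Choose $a>0$ and a compact interval $U$ with $\ell(U)\supset[\bar\ell-a,\bar\ell+a]$. The function $\ell$ is Lipschitz on $U$. The image under $\ell$ of Lebesgue measure on $U$ therefore dominates a multiple of Lebesgue measure on $\ell(U)$. Since $Kf^\omega$ is bounded, we get for $Y\sim Q(x,\cdot)$
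$$\mathbb P(\ell(Y)-\bar\ell\in ds)\ge e^{-c_1(1+x^2)}\,\mathbf 1_{|s|\le a}\,ds. \tag{A.4}$$

Choose also a compact interval $U_0$ of positive length on which $\ell'\ne0$. Since $\int_{-1}^1q_\sigma(x,y+z)dz\ge2e^{-1/(2\sigma^2)}q_\sigma(x,y)$, the density of $Q(x,\cdot)$ on $U_0$ is bounded uniformly in $x$. Hence
$$\mathbb P(Y\in U_0,\ \ell(Y)-\bar\ell\in ds)\le c_2\,ds. \tag{A.5}$$

*Step 3: typical sets.* Let $k=\lfloor\eta d\rfloor$, with $\eta\in(0,1)$ to be chosen, and let $W=[-ak/4,ak/4]$. Let $\mathcal A$ be the set of $x$ satisfying
$$\sum_{i\le d}Q(x_i,E)\le(p_E-3\varepsilon)d,\qquad\sum_{i\le k}x_i^2\le k(1+\mathbb E_fX^2),\qquad\nu_x\Big(\sum_{i>k}\{\ell(y_i)-\bar\ell\}\in W\Big)\ge\tfrac12.$$
Let $\mathcal B$ be the set of $y$ that have $\Sigma(y)\in W$, at least $(p_E-\varepsilon)d$ components in $E$, and at least one component in $U_0$.

By the law of large numbers, $\pi(\mathcal A)\to1$ and $\pi(\mathcal B)\to1$. For the last condition defining $\mathcal A$, we use the choice of $\omega$ and Markov's inequality.

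The measure $\pi(x)q(x,y)\alpha(x,y)\,dx\,dy$ has both marginals bounded by $\pi$. Therefore
$$\mathbb E[\alpha(X,Y)]\le\pi(\mathcal A^c)+\pi(\mathcal B^c)+\sup_{x\in\mathcal A}\int_{\mathcal B}H(x,\Sigma(y))\,\nu_x(dy). \tag{A.6}$$

*Step 4: the last term.* Fix $x\in\mathcal A$. Suppose that $|s|\le ak/2$, and restrict each of $k$ variables to the interval of length $a$ centred at $s/k$. This shows that the $k$-fold convolution of $\mathbf 1_{[-a,a]}$ is at least $a^{k-1}/k$ at $s$, since a sum of uniform variables has its largest density at its centre.

Applying (A.4) to the first $k$ components, and the definition of $\mathcal A$ to the others, we obtain
$$\nu_x(\Sigma\in ds)\ge e^{-c_3k}\,ds\quad\text{on }W.$$
Choose $\eta$ so that $c_3\eta\le\varepsilon^2$. As the proposal has mass 1, it follows that $\int_WH(x,s)\,ds\le e^{\varepsilon^2d}$.

In the other direction, take a union bound over the component lying in $U_0$ and apply (A.5) to that component. Apply Hoeffding's inequality to the number of remaining components in $E$. For $\varepsilon d\ge1$, this gives
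$$\nu_x(\mathcal B,\ \Sigma\in ds)\le c_2\,d\,e^{-2\varepsilon^2d}\,\mathbf 1_W(s)\,ds.$$
The last term in (A.6) is thus at most $c_2d\,e^{-\varepsilon^2d}$. None of these bounds depends on $H$, and the result follows. □

## B Appendix: Proofs of Section 3

### B.1 Decay of the imbalance

*Proof of Proposition 4.* For $k\ge1$, we normalize $g_k$ so that $m_k=g_kKg_k$ is a probability density. Define
$$J_k(x,y)=g_k(x)q_\sigma(x,y)g_k(y),\qquad w_k=\pi/m_k,\qquad D_k=\int\pi\log w_k\ge0.$$
This normalization is possible. Indeed, $g_1=(\pi/Z_0)^{1/2}$ with $Z_0=\langle\sqrt\pi,\sqrt\pi\rangle_K\le1$. Likewise, $g_{k+1}=g_k(w_k/Z_k)^{1/2}$ with
$$Z_k=\iint J_k(x,y)\sqrt{w_k(x)w_k(y)}\,dx\,dy\le\int m_kw_k=1.$$
By Jensen's inequality and (S), $\log w_1\le(l-Kl)/2\le L\sigma^2d/4$. Thus $D_1\le L\sigma^2d/4$.

Suppose that $D_k<\infty$, and let $N>k$. We have
$$\frac12\sum_{j=k}^{N-1}\log w_j\ \le\ \log\frac{g_N}{g_k}\ =\ \log w_k+\log\frac{g_N\,Kg_k}{\pi}.$$
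By Jensen's inequality and (A.1), the $\pi$-integral of the last term is at most $\log\langle g_N,g_k\rangle_K\le0$. Hence $\sum_{j\ge k}D_j\le2D_k$.

All the $D_j$ are therefore finite, and their tail sum is at least halved at each step. It follows that $D_k\le\delta_k^2$, and Pinsker's inequality gives
$$\|\pi-m_k\|_1\le\sqrt2\,\delta_k. \tag{B.1}$$
The rejection probability of $P_n$ equals $\frac12\iint J_n(x,y)|w_n(x)-w_n(y)|\,dx\,dy$. This is at most $\|\pi-m_n\|_1$, which proves the bound on the acceptance rate.

For existence, note that $|\sqrt{uv}-1|\le|u-1|+|v-1|$. This gives
$$|1-Z_k|\le\|Z_kJ_{k+1}-J_k\|_1\le2\|\pi-m_k\|_1,$$
and so $\|J_{k+1}-J_k\|_1\le4\sqrt2\,\delta_k$. Thus $J_k$ converges in $L^1$ to a density $J_*$ with marginals $\pi$, and $\|J_*-J_n\|_1\le20\delta_n$.

Moreover, both $|\log Z_k|$ and $\int\pi|\log w_k|\le D_k+\|\pi-m_k\|_1$ are summable in $k$. Hence $g_k$ converges almost everywhere to a positive finite function $g$. Then $J_*(x,y)=g(x)q_\sigma(x,y)g(y)$, so $g$ is exactly balanced. □

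For $P=P_n$ or $P=P_*$, these estimates imply $\int\pi(x)\|P(x,\cdot)-Q_{g_n}(x,\cdot)\|_1dx\le22\delta_n$. We use the identity $P^t-Q^t=\sum_{j<t}P^j(P-Q)Q^{t-1-j}$ and the invariance of $\pi$ under $P$. For $|F|\le1$, they yield
$$\int\pi\,|P^tF-Q_{g_n}^tF|\le22\,t\delta_n. \tag{B.2}$$

### B.2 Comparison with the Langevin diffusion

Rescaling space by $\sigma$, we may assume that $\sigma=1$ and $nL\le1$. We write
$$\varphi_k=\log g_k,\qquad\psi_k=\log Kg_k,\qquad Q=Q_{g_n},\qquad m=m_n,\qquad\beta=1+nL\le2.$$
For $\nu\in\{\pi,m\}$, let $H_\nu=-\Delta-\nabla\log\nu\cdot\nabla$ be the self-adjoint operator on $L^2(\nu)$ with Dirichlet form $\|\nabla u\|_\nu^2$. Then $S_t=e^{-tH_\pi/2}$.

We use three standard facts about a density $\nu\propto e^{-V}$ with $V\in C^2$ and bounded Hessian (Bakry et al., 2014; Chewi and Pooladian, 2023).

1. If $\nabla^2V\succeq aI_d$ with $a>0$, then $\mathrm{Var}_\nu(u)\le a^{-1}\|\nabla u\|^2_\nu$ (Brascamp–Lieb).
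2. If $\nabla^2V\preceq bI_d$ and $\nu$ has finite variance, then $\mathrm{Cov}(\nu)\succeq b^{-1}I_d$ (Cramér–Rao).
3. If $\nabla^2V\succeq-2I_d$ and $|F|\le1$, then the reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) gives, pointwise,
$$\|\nabla e^{-sH_\nu}F\|^2\le\frac{2}{1-e^{-4s}}\le2+\frac1{2s}. \tag{B.3}$$

**Lemma B.1.** *For $0\le k\le n$ and $a_k=kL/2$,*
$$-\frac{a_k}{1-a_k}I_d\preceq\nabla^2\varphi_k\preceq a_kI_d,\qquad-\frac{a_k}{1-a_k}I_d\preceq-\nabla^2\psi_k\preceq a_kI_d.$$
*In particular, each $Q(x,\cdot)$ has Poincaré constant at most $\beta$, and $-2I_d\preceq\nabla^2\log m\preceq2I_d$.*

*Proof.* The bounds are trivial for $k=0$. Suppose that those on $\varphi_k$ hold. The potential $\|y-x\|^2/2-\varphi_k(y)$ of $Q_{g_k}(x,\cdot)$ then has its Hessian between $(1-a_k)I_d$ and $(1-a_k)^{-1}I_d$. This range is stable under inversion, so the covariance lies in the same range by the first two facts. The bounds on $-\nabla^2\psi_k$ follow from (A.2).

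Up to a constant, $\varphi_{k+1}=l/2+(\varphi_k-\psi_k)/2$. The second term averages two functions that obey the same bounds, so each bound deteriorates by at most $L/2$. Since $a\mapsto a/(1-a)$ has derivative at least 1, the induction continues.

The last statements follow from $a_n\le1/2$ and $(1-a_n)^{-1}\le\beta$. □

**Lemma B.2.** *In operator norm on $L^2(m)$, $\|Q^t-e^{-tH_m/2}\|\le C(nL+1/t)$.*

*Proof.* The function $g_n$ is exactly balanced for $m$. Thus $Q$ is self-adjoint on $L^2(m)$, with spectrum in $[0,1]$. The $m$-average of $\mathrm{Var}_{Q(x,\cdot)}(u)$ is $\langle u,(I-Q^2)u\rangle_m$, so Lemma B.1 gives
$$\langle u,(I-Q^2)u\rangle_m\le\beta\|\nabla u\|_m^2. \tag{B.4}$$
For bounded $v$, we have $\nabla Qv(x)=\mathrm{Cov}_{Q(x,\cdot)}(v(Y),Y)$. The Cauchy–Schwarz inequality then gives
$$\|\nabla Qv(x)\|^2\le\beta\,\mathrm{Var}_{Q(x,\cdot)}(v). \tag{B.5}$$

Let $s=t/2$ and $R=(I+sH_m)^{-1}$, so that
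$$\langle F,RF\rangle_m=\sup_u\big\{2\langle F,u\rangle_m-\|u\|_m^2-s\|\nabla u\|_m^2\big\}.$$
We bound this supremum from above with (B.4). We bound it from below by taking $u=Qv$, with $v$ bounded, and using (B.5). The result is $r_-(Q^2)\preceq R\preceq r_+(Q^2)$, where
$$r_+(z)=\frac1{1+s(1-z)/\beta},\qquad r_-(z)=\frac{z}{z+s\beta(1-z)}.$$

Let $r_0(z)=1/(1-s\log z)$, with $r_0(0)=0$. Since $1-z\le-\log z\le(1-z)/z$, we also have $r_-\le r_0\le r_+$ on $[0,1]$. With $y=s(1-z)$,
$$r_+(z)-r_-(z)=\frac{y(\beta-1/\beta)}{(1+y/\beta)(1+\beta y)}+\frac{\beta y(1-z)}{(1+\beta y)(z+\beta y)}\le\frac{\beta-1}2+\frac1s.$$
Both $R$ and $r_0(Q^2)$ lie between $r_-(Q^2)$ and $r_+(Q^2)$. Therefore $\|R-r_0(Q^2)\|\le nL/2+2/t$.

Let $\Phi$ be a smooth, compactly supported function equal to $e^{1-1/r}$ on $(0,1]$. Then $\Phi(R)=e^{-sH_m}$ and $\Phi(r_0(Q^2))=Q^t$. For bounded self-adjoint operators, $\|e^{i\xi T}-e^{i\xi T'}\|\le|\xi|\,\|T-T'\|$. Fourier inversion thus gives $\|\Phi(T)-\Phi(T')\|\le C\|T-T'\|$, which completes the proof. □

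**Lemma B.3.** *Let $\eta=\|\pi-m\|_1$. For $t\ge1$ and $|F|\le1$,*
$$\|e^{-tH_\pi/2}F-e^{-tH_m/2}F\|_\pi\le C(t\eta)^{1/4}.$$

*Proof.* We may assume that $0<t\eta\le1$. Let $k=\lceil(t\eta)^{-1/4}\rceil$, $s=t/(2k)$, and
$$R_\nu=(I+sH_\nu)^{-1}=\int_0^\infty e^{-v}e^{-svH_\nu}\,dv.$$
By (B.3), the function $u_\nu=R_\nu F$ satisfies $|u_\nu|\le1$ and $s\|\nabla u_\nu\|^2\le C(1+s)$ pointwise. In particular, it belongs to the domains of both Dirichlet forms. It minimizes
$$\mathcal J_\nu(u)=\int\{(u-F)^2+s\|\nabla u\|^2\}\,d\nu,$$
and $\mathcal J_\nu(u)-\mathcal J_\nu(u_\nu)\ge\|u-u_\nu\|_\nu^2$.

For $u=u_\pi$ and $u=u_m$, the integrand is bounded by $Ct$. Hence
$$\|u_m-u_\pi\|_\pi^2\le\mathcal J_\pi(u_m)-\mathcal J_\pi(u_\pi)\le\mathcal J_m(u_m)-\mathcal J_m(u_\pi)+Ct\eta\le Ct\eta.$$
The operator $R_\pi$ contracts $L^2(\pi)$, and $R_m$ contracts the supremum norm. Telescoping therefore gives $\|R_\pi^kF-R_m^kF\|_\pi\le Ck(t\eta)^{1/2}$.

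Finally, $\sup_{x\ge0}|(1+x/k)^{-k}-e^{-x}|\le C/k$, so $\|R_\nu^kF-e^{-tH_\nu/2}F\|_\nu\le C/k$. For functions bounded by 2, we also have
$$\|u\|_\pi\le\|u\|_m+2\sqrt\eta. \tag{B.6}$$
Adding these bounds and recalling the choice of $k$ proves the lemma. □

*Proof of Theorem 5.* Both claims are trivial if $t\delta_n>1$, so assume that $t\delta_n\le1$.

(a) Write
$$P^tF-S_tF=(P^t-Q^t)F+(Q^t-e^{-tH_m/2})F+(e^{-tH_m/2}-e^{-tH_\pi/2})F.$$
The first term is bounded by 2, so (B.2) shows that its $L^2(\pi)$ norm is at most $C(t\delta_n)^{1/2}$. The second is controlled by Lemma B.2 and (B.6), and the third by Lemma B.3. We conclude with (B.1).

(b) For $|F|\le1$, let $F_j=Q^jF$ and $v_j=\mathrm{Var}_m(F_j)$. We apply the Poincaré inequality for $\pi$ and then (B.5), changing measure twice:
$$v_{j+1}\le\mathrm{Var}_\pi(F_{j+1})+4\eta\le2C_P\int\pi(x)\mathrm{Var}_{Q(x,\cdot)}(F_j)\,dx+4\eta\le2C_P(v_j-v_{j+1}+\eta)+4\eta.$$
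Thus $v_{j+1}\le\{1+1/(2C_P)\}^{-1}v_j+4\eta$, and so $v_t\le\{1+1/(2C_P)\}^{-t}+4t\eta$. By (B.1) and (B.2),
$$\int\pi\,|P^tF-\mathbb E_\pi F|\le22t\delta_n+\sqrt{v_t}+3\eta\le\{1+1/(2C_P)\}^{-t/2}+C(t\delta_n)^{1/2}.$$
We now use $\mu\le M\pi$ and take the supremum over $F$. Undoing the rescaling replaces $L$ by $L\sigma^2$ and $C_P$ by $C_P/\sigma^2$. □

*Proof of Corollary 6.* (a) Let $n=\lceil\log_2(2dt^{10})\rceil\le C\log(2dt)$. If $nL\sigma^2>1$, the bound is trivial because its left side is at most 2. Otherwise $\delta_n\le t^{-5}$, and Theorem 5(a) applies.

(b) The distance to stationarity is nonincreasing, so it suffices to take $t=\lceil6\kappa n\log(2M/\varepsilon)\rceil$. Since $\log(1+x)\ge2x/3$ on $[0,1/2]$, the first term in Theorem 5(b) contributes at most $\varepsilon/2$. The second contributes at most $CMt^{1/2}d^{1/4}2^{-n/4}$, which is below $\varepsilon/2$ for the stated $n$. □

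### B.3 Lower bound on the number of rounds

*Proof of Theorem 7.* We use cosine perturbations of a normal density, as in Chewi et al. (2021). Here we combine $n+1$ frequencies, which no choice of $n$ exponents can balance simultaneously.

Rescale so that $\sigma=1$, and let $h=A_0^{-n}\min(1,L)$ for a large universal constant $A_0$. The letter $c$ denotes positive universal constants. For $0\le j\le n$, define $\theta_j\in(0.75,1.7)$ by
$$e^{-\theta_j^2/2}=\rho_j=\frac14+\frac j{2n}.$$
The target is a product of one-dimensional densities with logarithms
$$\ell_j(x)=-\frac h2x^2+\frac h{2\theta_j^2}\cos(\theta_jx)+\text{const},$$
each type being used at least $\lfloor d/(n+1)\rfloor$ times. Since $\ell_j''\in[-3h/2,-h/2]$, it has the required properties. The recursion (3) factorizes over the components.

*Step 1: choice of a frequency.* Let $\omega_k=\gamma_k/2\in[0,1]$ and $p(z)=\prod_{k=1}^n\{1-\omega_k(1+z)\}$. As $p(-1)=1$, Lagrange interpolation at the points $\rho_j$ gives
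$$1\le\max_j|p(\rho_j)|\sum_{j=0}^n\frac{(4n)^n}{j!\,(n-j)!}\le(8e)^n\max_j|p(\rho_j)|.$$
Fix $j$ with $|p(\rho_j)|\ge22^{-n}$. We consider one component of this type and drop the index $j$.

*Step 2: linearization.* Let $r_k=\ell-\varphi_k-\psi_k$, so that $\varphi_k=\varphi_{k-1}+\omega_kr_{k-1}$ up to constants. All these functions are even.

If $\sup|\varphi_k''|\le1/2$, then (A.2) and the covariance bounds of §B.2 give $\sup|\psi_k''|\le2\sup|\varphi_k''|$. Consequently $\sup|\varphi_{k+1}''|\le2\sup|\varphi_k''|+3h/2$. By induction, for $A_0$ large and all $k\le n$,
$$|\varphi_k''|\le b:=2^{n+1}h\le\tfrac12,\qquad|\varphi_k'(x)|\le b|x|.$$

Differentiating $\psi_k(x)=\log\mathbb E\,e^{\varphi_k(x+Z)}$ twice, with $Z$ standard normal, we get
$$\psi_k''(x)=Q_{g_k}\varphi_k''(x)+\mathrm{Var}_{Q_{g_k}(x,\cdot)}(\varphi_k').$$
The law $Q_{g_k}(x,\cdot)$ is $\frac12$-strongly log-concave, so this variance is at most $2b^2$. By its log-Sobolev inequality, the relative entropy of $\mathcal N(x,1)$ with respect to it is at most $\mathbb E\,\varphi_k'(x+Z)^2\le b^2(1+x^2)$. Pinsker's inequality then shows that $e_k=\psi_k''-K\varphi_k''$ satisfies
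$$\|e_k\|_*\le4b^2,\qquad\text{where }\|e\|_*=\sup_x\frac{|e(x)|}{1+|x|}.$$

Let $z_k=\ell''-(I+K)\varphi_k''=r_k''+e_k$. Then $z_0=\ell''$ and
$$z_k=\{I-\omega_k(I+K)\}z_{k-1}+\omega_k(I+K)e_{k-1}.$$
For the norm $\|\cdot\|_*$, both $K$ and $I-\omega_k(I+K)$ have norm at most 2. Hence
$$\|r_n''-p(K)\ell''\|_*\le12\cdot2^nb^2=48\cdot8^nh^2,\qquad p(K)\ell''(x)=-hp(1)-\tfrac h2\,p(\rho)\cos(\theta x). \tag{B.7}$$

*Step 3: imbalance in one component.* Let $\lambda=22^{-n}h/8$. For $A_0$ large, the error in (B.7) is at most $\lambda$ on $\{|x|\le h^{-1/2}\}$.

Once per period, there is an interval of length 1 on which $|\cos\theta x|\ge1/2$ and the two terms of $p(K)\ell''$ do not have opposite signs. There are thus at least $ch^{-1/2}$ disjoint unit intervals $U\subset[-h^{-1/2},h^{-1/2}]$ on which $|r_n''|\ge\lambda$.

Such an interval splits into at most two pieces on which $r_n$ is monotone. On each piece, $|r_n(y)-r_n(y')|\ge\lambda(y-y')^2/2$. For every $x$, it follows that $|r_n(y)-r_n(x)|>\lambda/64$ on a set of $y\in U$ of measure at least $1/2$.

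On $U\times U$, the joint density of the current state and the candidate is at least $c\sqrt h$. Indeed, $e^{\ell(x)}\ge c\sqrt h$ there. The proposal density is at least $c$, because $|\varphi_n'(x)|\le bh^{-1/2}\le1$ and $|\varphi_n''|\le1/2$.

The log-MH ratio $\Lambda=r_n(Y)-r_n(X)$ of this component therefore satisfies $\mathbb P(|\Lambda|>\lambda/64)\ge c$. Since $\mathbb E\,e^\Lambda=1$,
$$\mathbb E\,e^{\Lambda/2}=1-\tfrac12\mathbb E\big[(e^{\Lambda/2}-1)^2\big]\le1-c\lambda^2.$$

*Step 4: conclusion.* The log-MH ratios $\Lambda_1,\dots,\Lambda_d$ of the components are independent, and each has $\mathbb E\,e^{\Lambda_i/2}\le1$. Using $\min(1,e^u)\le e^{u/2}$, we obtain
$$\mathbb E[\alpha(X,Y)]\le\prod_{i=1}^d\mathbb E\,e^{\Lambda_i/2}\le\exp\Big\{-c\lambda^2\Big\lfloor\frac d{n+1}\Big\rfloor\Big\}\le\exp\{-A^{-n}d\min(1,L)^2\}$$
for a sufficiently large universal constant $A$. Undoing the rescaling replaces $L$ by $L\sigma^2$. □
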